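# The Value of the Manifest: Asymptotically Optimal QoE for Stall-Free DASH-based Video Delivery with Large Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality-rate tradeoffs of a stored video can be read in advance from its manifest. We determine what this knowledge is worth when clients must never stall and can buffer at most $B$ segments. We use the mean-variance Quality of Experience (QoE) model of Joseph and de Veciana. We assume independent finite Markov chains for channel and content, linear allocation constraints with a guaranteed minimum rate, smooth strictly convex tradeoffs, and a nondegenerate stationary optimum.

For long videos and $B\to\infty$, the least loss in QoE is $(c+o(1))/B^2$, and we identify $c$. Each pool of clients contributes a multiple of $(v+\theta w)^2$, where $v$ and $w$ are the variances of its unforeseen and foreseen fluctuations. The weight $\theta$ is determined by the survival rate of Brownian motion between two random trajectories. We prove that $\theta$ falls monotonically from $1/2$ to $1/\sqrt6$ as $w/v$ grows. A preview of $o(B^2)$ segments leaves $c$ unchanged, while a preview much longer than $B^2$ is as good as the whole manifest.

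## I. Introduction

Joseph and de Veciana [1] showed that an online algorithm, NOVA, asymptotically matches an offline scheme that knows all future channel states and all future Quality Rate (QR) tradeoffs. Their optimality result puts no limit on the playback buffer, and constrains only the long-run fraction of time spent rebuffering. In that setting foresight has no value.

They also observe that practical clients limit their buffers, and that the QR tradeoffs of stored video can be computed offline. With a limited buffer, fluctuations must be absorbed by changing quality, and foresight begins to matter. The natural benchmark for stored video is then neither online nor omniscient, since the content can be known and the channel cannot. This paper asks: *how much of the QoE lost to a finite buffer can be recovered by reading the manifest ahead?* By the manifest we mean the list of QR tradeoffs of all segments.

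### A. Main contributions

The results on video delivery hold under the assumptions of Sections II and III, with the video length tending to infinity first and $B$ second.

1. *Exact loss.* We find the constant in the optimal $1/B^2$ loss of a multi-client network when the content, the channel, both or neither is foreseen (Theorem 1).
2. *Required preview.* The threshold between useless and complete foresight is a preview of order $B^2$. Looking a few buffer lengths ahead gains nothing at leading order.
3. *A sharp exchange rate.* One unit of foreseen variance costs as much as $\theta$ units of unforeseen variance. The weight $\theta$ is monotone and lies in $[1/\sqrt6,1/2]$, and neither endpoint can be improved (Theorem 2).

### B. Related work

BOLA [2] comes within $O(1/B)$ of the optimum for a different utility. For buffered systems with concave rewards, losses of order $1/B^2$, up to logarithms, are familiar from [3] and [4]. Offline smoothing of stored video goes back to [5], and [6], [7] design adaptation algorithms with lookahead. These works do not give the optimal constant under partial foresight.

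The two extreme cases are known for a single Wiener process. Lifshits and Setterqvist [8] studied the least energy needed to follow it within a strip, and found the best Markovian pursuit. Lifshits and Podchishchailov [9] computed the offline constant. The factor six in Corollary 1 is the ratio of their two energies, carried over to networks. For a quadratic penalty in place of a strip, a factor two between causal and noncausal costs appears in [10].

The mixed case leads to an exponent $\gamma$ introduced by Dereich and Lifshits [11] at argument one, and by Lv [12] in general. The bounds given there are $\gamma(\sqrt w)\ge\pi^2(1+w)/2$ and $\gamma(1)\le4\pi^2$. Theorem 2 determines $\gamma$ within a factor $3/2$ everywhere and gives its exact asymptotics at zero and at infinity.

We borrow Föllmer's entropy formula and his use of time reversal [13], test functions of Donsker–Varadhan type [14], and Skorokhod embedding for martingales [15]. The pools are those of Harrison and López [16].

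### C. Notation

We write $\operatorname{avg}$ for an average over indices $1,\dots,S$, and $I=[-\frac12,\frac12]$. The oscillation of a path is its maximum minus its minimum. The letter $K$ denotes constants independent of $B$ and $S$. Unless stated otherwise, $o(\cdot)$ refers to $B\to\infty$.

### D. Organization of the paper

Section II gives the model and Section III the optimization problems. Section IV presents an algorithm and the main results. Section V contains the proofs, and Section VI concludes.

## II. System model

A finite set of clients, indexed by $i$, shares a slotted network. Each client streams $S$ segments, and each segment lasts one slot. The channel state in slot $k$ is $C_k$. The content state $F_s$ specifies the QR tradeoffs of the $s$th segments of all clients. At quality $q\in[0,q_{\max}]$, segment $s$ of client $i$ has $f_i(F_s,q)$ bits.

**Assumptions C.1–C.2 (Channel and content)**

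**C.1** $(C_k)$ and $(F_s)$ are independent, stationary, irreducible and aperiodic Markov chains on finite sets.

**C.2** There are finitely many resources $j$. Slot $k$ offers $n_j(C_k)\ge0$ units of resource $j$, with mean $\bar n_j>0$, and one unit carries $p_{ij}>0$ bits to client $i$. The numbers of bits delivered satisfy
$$0\le r_{i,k}\le r_{\min}+\sum_jp_{ij}n_j(C_k)x_{ij,k},\qquad x_{ij,k}\ge0,\quad\sum_ix_{ij,k}\le1 .$$

Taking one resource per channel state gives the time-sharing constraints used in the simulations of [1].

**Assumption QR (Tradeoffs).** Each $f_i(F,\cdot)$ is twice continuously differentiable, with $f_i,f_i',f_i''>0$ and $f_i(F,0)<r_{\min}$.

Let $q_{i,s}$ be the chosen qualities, and let $m_i$ and $\mathrm{Var}_i$ be their empirical mean and variance. The objective is that of [1], without cost constraints:
$$\phi_S=\sum_iU_i^E\big(m_i-U_i^V(\mathrm{Var}_i)\big).$$

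**Assumption U (Utilities).** $U_i^E$ is concave with positive derivative, and $U_i^V$ is convex and nondecreasing. Both have Lipschitz derivatives on the relevant ranges.

Let $Y_i(s)$ be the total size of the first $s$ segments, with $Y_i(s)=0$ for $s\le0$ and $Y_i(s)=Y_i(S)$ for $s\ge S$. Let $R_i(k)=\sum_{l\le k}r_{i,l}$. On every sample path we require
$$Y_i(k-B)\le R_i(k)\le Y_i(k),\qquad 1\le k\le S+B. \tag{1}$$
Thus segment $s$ is downloaded during slots $s,\dots,s+B$ and is then played. The left inequality forbids stalls and the right one is the buffer limit. Clients download asynchronously, and the quality of a segment is fixed when its first bit is sent.

A policy may be centralized and randomized, and it knows the laws of the chains. In slot $k$ it sees $C_l$ for $l\le k+H_C$ and $F_s$ for $s\le k+H_F$. The previews $H_C,H_F\in[0,\infty]$ may depend on $B$.

**Assumption P (Previews).** Each of $H_C/B^2$ and $H_F/B^2$ tends to $0$ or to $\infty$. We call the corresponding chain *unforeseen* or *foreseen*, respectively.

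## III. Optimization formulation

### A. The stationary benchmark

The problem OPTSTAT of [1] maximizes
$$\sum_iU_i^E\big(\mathbb Eq_i(F)-U_i^V(\mathrm{Var}\,q_i(F))\big)$$
over functions $q_i$ with values in $[0,q_{\max}]$ and shares $x_{ij}\ge0$ with $\sum_ix_{ij}\le1$, subject to
$$\mathbb Ef_i(F,q_i(F))\le r_{\min}+\sum_jp_{ij}\bar n_jx_{ij}.$$
Let $\phi^*$ be its value. We study the loss
$$L(S,B)=\phi^*-\sup\mathbb E\phi_S,$$
where the supremum is over policies satisfying (1).

Let $(q^*,x^*)$ solve OPTSTAT, with multipliers $\lambda_i$ for the rate constraints. Put $\nu_j=\max_i\lambda_ip_{ij}$, and call a pair $(i,j)$ *tight* if $\lambda_ip_{ij}=\nu_j$.

**Assumption ND (Nondegeneracy).** All $\lambda_i$ are positive, $0<q_i^*(F)<q_{\max}$ for all $i$ and $F$, and $x^*_{ij}>0$ for every tight pair.

By the KKT conditions, the rate constraints hold with equality and $x^*$ spends each resource entirely on tight pairs. Let $m_i^*$ and $\mathrm{Var}_i^*$ be the optimal mean and variance. Put $e_i=(U_i^E)'$ and $\eta_i=e_i(U_i^V)'$, evaluated at the optimum. From now on, $f_i^*,f_i',f_i''$ denote the size and its derivatives at $q_i^*(F)$, as functions of $F$. The remaining KKT condition is
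$$e_i-2\eta_i(q_i^*-m_i^*)=\lambda_if_i'. \tag{2}$$

A *pool* $g$ is a connected component of the bipartite graph of tight pairs. Its priced demand and supply are
$$\zeta_g(F)=\sum_{i\in g}\lambda_if_i^*(F),\qquad \xi_g(C)=\sum_{i\in g}\lambda_ir_{\min}+\sum_{j\in g}\nu_jn_j(C).$$
Both have mean $M_g=\sum_{i\in g}\lambda_i\rho_i$, where $\rho_i=\mathbb Ef_i^*$. Define the centered walk
$$N_g(k)=\sum_{l\le k}\big(\zeta_g(F_l)-\xi_g(C_l)\big).$$
Let $\sigma^2_{F,g}=\lim_k k^{-1}\mathrm{Var}\sum_{l\le k}\zeta_g(F_l)$, and define $\sigma_{C,g}^2$ likewise from $\xi_g$. Let $v_g$ be the sum of these variances over the unforeseen chains, and $w_g$ their sum over the foreseen chains.

The response of the pool to a change of price is described by
$$A_i=2\eta_i+\lambda_if_i'',\qquad D_g=\sum_{i\in g}\mathbb E\frac{(\lambda_if_i')^2}{A_i},\qquad \psi_i=\frac{\lambda_if_i'}{A_iD_g},\qquad d_i=f_i'\psi_i .$$
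These quantities satisfy
$$\sum_{i\in g}\lambda_i\mathbb Ed_i=1,\qquad\sum_{i\in g}\mathbb E[A_i\psi_i^2]=\frac1{D_g}. \tag{3}$$

### B. An auxiliary Brownian problem

Let $V,W$ be independent standard Brownian motions, and put $\widetilde N=\sqrt v\,V+\sqrt w\,W$. A controller knows $W$ in advance and observes $V$ causally. It must keep $\widetilde N+U$ in $I$, and it pays the *energy* $\frac12\int\dot U^2$.

We use three known results.

**(K1)** [12, Theorem 2.1] There is a finite, even, convex function $\gamma$, with $\gamma(0)=\pi^2/2$, such that
$$-\tfrac1T\log\mathbb P\big(x+V+\sqrt w\,W\in I\text{ on }[0,T]\,\big|\,W\big)\to\gamma(\sqrt w)\quad\text{in }L^1\text{ as }T\to\infty.$$
This holds with the probability replaced by its supremum over $x$, or by its infimum over $|x|\le\frac14$.

**(K2)** [8], [9] For $v=0$ and $U_0=0$, the least energy on $[0,T]$ has expectation $(\pi^2w^2/12+o(1))T$ as $T\to\infty$.

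**(K3)** [13] Let a filtration be generated by a vector Brownian motion and an independent initial $\sigma$-field. Suppose $\mathbb Q$ has finite relative entropy $H(\mathbb Q|\mathbb P)$. Then under $\mathbb Q$ the process is a Brownian motion of this filtration plus a progressive drift, whose expected energy is at most $H(\mathbb Q|\mathbb P)$.

Define
$$\Lambda(v,w)=v^2\gamma\big(\sqrt{w/v}\big)\quad(v>0),\qquad\Lambda(0,w)=\frac{\pi^2w^2}{12}.$$
The next lemma, proved in Section V-A, shows that $\Lambda$ is the least energy per unit time.

**Lemma 1.** Let $\epsilon>0$. The following hold for every sufficiently large fixed $T$.

(a) There is a locally absolutely continuous process $U$, with $U_t$ a function of $V|_{[0,t]}$ and $W|_{[0,t+T]}$, such that for all $t\ge0$,
$$\widetilde N_t+U_t\in I,\qquad\tfrac12\mathbb E\int_0^t\dot U^2\le(\Lambda+\epsilon)(t+T).$$

(b) Consider a sequence of filtered probability spaces. On each, let $V$ be a Brownian motion of the filtration, $W$ a Brownian motion measurable at time zero, $u$ a progressive process, and $\mathcal E$ an event. Suppose that $\mathbb P(\mathcal E)\to1$, and that on $\mathcal E$ the oscillation of $\widetilde N+\int u$ over $[0,T]$ is at most $1+o(1)$. Then
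$$\liminf\mathbb E\Big[1_{\mathcal E}\,\tfrac12\int_0^Tu^2\Big]\ge(\Lambda-\epsilon)T .$$

## IV. An asymptotically optimal algorithm

Our algorithm, STEER, converts the observed chains into Brownian motions and follows the control of Lemma 1(a). The conversion must respect the order in which information arrives.

**Lemma 2.** Let $(C_k)$ be a chain as in C.1, and let $\xi$ be a centered function with asymptotic variance $\sigma^2$. On an extended space there are a Brownian motion $\mathcal B$ of a filtration $(\mathcal G_t)$ and nondecreasing stopping times $\tau_k$ with the following properties.

(a) $C_1,\dots,C_k$ are $\mathcal G_{\tau_k}$-measurable.

(b) The path of $\mathcal B$ up to $\tau_k$ can be generated sequentially from $C_1,\dots,C_k$ and independent randomness.

(c) For every fixed $r$, the following hold with probability $1-O(n^{-r})$. In every interval of length $l$ within $[1,2n]$, the number of visits to each state is within $\sqrt l\log n$ of its mean. Moreover, for all $k\le2n$,
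$$|\tau_k-k|\le n^{1/2}\log^2n,\qquad\Big|\sum_{l\le k}\xi(C_l)-\sigma\mathcal B_k\Big|\le n^{1/4}\log^3n .$$

*Proof.* Write $\xi=\chi-P\chi$, where $P$ is the transition matrix. The partial sums of $\xi$ differ by $O(1)$ from a martingale with increments $\chi(C_k)-P\chi(C_{k-1})$, whose stationary variance is $\sigma^2$. The same decomposition for indicator functions, together with Azuma's inequality, gives the bound on visits.

If $\sigma=0$, take $\mathcal B$ independent of the chain, put the chain in $\mathcal G_0$, and set $\tau_k=k$. Otherwise, given $C_{k-1}$, embed the next martingale increment in $\sigma\mathcal B$ by Skorokhod's randomized exit from an interval. Then draw $C_k$ from its conditional law given $C_{k-1}$ and this increment. Placing $C_1$ and all auxiliary variables in $\mathcal G_0$ gives (a).

Given the chain, the pieces of the path are independent, and the law of the $k$th piece depends only on $(C_{k-1},C_k)$. This gives (b).

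The durations $\tau_k-\tau_{k-1}$ have uniformly exponential conditional tails. Their conditional mean is a function of $C_{k-1}$ with stationary mean one. Bernstein's martingale inequality and the bound on visits therefore control $|\tau_k-k|$. The Brownian modulus of continuity gives the last estimate. ∎

Fix $\epsilon\in(0,1)$ and put $h=\lceil B^{1.8}\rceil$ and $n=h\lceil B^{1.6}\rceil$. Let $f_{\max}$ be the largest segment size, and put
$$k_0=\lceil f_{\max}/r_{\min}\rceil,\qquad k_1=\Big\lceil f_{\max}\big/\big(r_{\min}-\max_{i,F}f_i(F,0)\big)\Big\rceil .$$

We also need to move rate within a pool. Suppose $\sum_{i\in g}\lambda_iy_i=0$ for every $g$. Then there is a matrix $\Gamma(y)$, linear in $y$ and supported on tight pairs, such that
$$\sum_i\Gamma_{ij}(y)=0,\qquad\sum_jp_{ij}\bar n_j\Gamma_{ij}(y)=y_i .$$
Indeed, in the variables $\nu_j\bar n_j\Gamma_{ij}$ these are balanced flow equations, which can be solved on a spanning tree of each pool.

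STEER works in epochs of $n+k_1B$ slots, restarting all indices and cumulative sums in each epoch. Block $m\ge0$ consists of the indices $mh+1,\dots,(m+1)h$. Using planned sizes, define
$$P_g(s)=\sum_{i\in g}\lambda_i\sum_{l\le s}\big(f_i(F_l,q_{i,l})-f_i^*(F_l)\big),$$
$$Q_i=Y_i-R_i,\qquad X_g=\sum_{i\in g}\lambda_iQ_i,\qquad E_i=Q_i-\frac{\rho_i}{M_g}X_g .$$
Here $Q_i$ is the backlog of client $i$, and $E_i$ is its departure from a proportional share of the pool's backlog.

---

**STEER**

**SIMULATE:** For each pool, use Lemma 2(b), with fresh randomness for each chain and epoch, to generate the Brownian counterpart $\widetilde N_g=\sqrt{v_g}\,V+\sqrt{w_g}\,W$ of $N_g$. Let $U_g$ be the control of Lemma 1(a), rescaled by $(1-\epsilon)M_gB$ in space and by the square of this factor in time. The targets are $\hat U_{g,0}=0$ and $\hat U_{g,m}=U_g((m-1)h)$ for $m\ge1$.

**ADAPT:** In block $m$, put $u_{g,m}=(\hat U_{g,m}-P_g(mh))/h$. For $i\in g$, plan the quality of segment $s$ so that its size is $f_i^*(F_s)+u_{g,m}d_i(F_s)$.

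**ALLOCATE:** Send nothing in the first $\lfloor B/2\rfloor$ slots. Afterwards, in block $m$, deliver the full rates given by the shares $x^*+\Gamma(y_m)$, where
$$y_{i,m}=E_i(mh)/h+u_{g,m}\big(\mathbb Ed_i-\rho_i/M_g\big).$$

**PROTECT:** Before executing slot $k$, check that the target can be computed, that the qualities and shares are in range, and that the slot would end with
$$Y_i(k-B+k_0)\le R_i(k)\le Y_i(k)\quad\text{for all }i.$$
If a check fails, or if $k=n+1$, abandon the plan for the rest of the epoch. Give quality zero to every segment not yet started, and serve each client at rate $r_{\min}$ as far as its buffer allows. Use the same rule throughout a final incomplete epoch.

---

To first order, ADAPT is the quality rule of NOVA with all prices in the pool lowered by the fraction $u_{g,m}/D_g$. Foresight enters only through this one number per pool.

**Theorem 1.** Suppose Assumptions C.1, C.2, QR, U, P and ND hold.

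(a) *Feasibility:* For $B\ge k_0$, STEER satisfies (1) on every sample path.

(b) *Optimality:*
$$\lim_{B\to\infty}\liminf_{S\to\infty}B^2L(S,B)=\lim_{B\to\infty}\limsup_{S\to\infty}B^2L(S,B)=c:=\sum_g\frac{\Lambda(v_g,w_g)}{D_gM_g^2}.$$
STEER attains $c$ in the further limit $\epsilon\to0$.

The next result makes the constant quantitative.

**Theorem 2.** For $v,w>0$, define $\theta$ by
$$\Lambda(v,w)=\frac{\pi^2}2\big(v+\theta(w/v)\,w\big)^2,\qquad v+\theta w>0 .$$
Then $\theta$ is continuous and nonincreasing on $(0,\infty)$, with $\theta(0+)=1/2$ and $\theta(\infty)=1/\sqrt6$. In particular,
$$\frac{\pi^2}2\Big(v+\frac w{\sqrt6}\Big)^2\le\Lambda(v,w)\le\frac{\pi^2}2\Big(v+\frac w2\Big)^2\qquad(v,w\ge0).$$

**Corollary 1.** Under the assumptions of Theorem 1, $c=\frac{\pi^2}2\sum_g\Sigma_g^2/(D_gM_g^2)$, with $\Sigma_g$ as follows and $\theta_g\in[1/\sqrt6,1/2]$.

| Foreseen | $\Sigma_g$ |
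|---|---|
| Nothing | $\sigma_{C,g}^2+\sigma_{F,g}^2$ |
| Content | $\sigma_{C,g}^2+\theta_g\sigma_{F,g}^2$ |
| Channel | $\theta_g\sigma_{C,g}^2+\sigma_{F,g}^2$ |
| Both | $(\sigma_{C,g}^2+\sigma_{F,g}^2)/\sqrt6$ |

Omniscience therefore divides $c$ by exactly six, and on a constant channel the manifest alone does so. If content and channel have equal variance in every pool, the manifest reduces $c$ to at most $9/16$ of its online value. To leading order, the same QoE is then reached with three quarters of the buffer.

## V. Proofs of the main results

We first solve the Brownian problem and prove Theorem 2. We then bound the loss of an arbitrary policy from below, and finally analyze STEER.

### A. The Brownian problem: proof of Lemma 1

For $v>0$, let $X_0$ be uniform on $I$ and independent of $V,W$. Put $X=X_0+\widetilde N$ and
$$Z_T=\mathbb P(X\in I\text{ on }[0,T]\mid W),\qquad G_T(v,w)=-\mathbb E\log Z_T .$$
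Scaling gives $G_T(v,w)=G_{vT}(1,w/v)$. Hence, by (K1),
$$vG_T/T\to\Lambda(v,w)\quad\text{as }T\to\infty. \tag{4}$$

*Part (a).* We first construct a control on $[0,T]$ whose expected energy $J_T$ satisfies $\limsup J_T/T\le\Lambda$. For $v=0$, use (K2).

For $v>0$, let $\mathbb Q$ have density $1\{X\in I\text{ on }[0,T]\}/Z_T$. Its relative entropy is $G_T$, and it preserves the law of $W$. Apply (K3) with $X_0$ and $W$ in the initial $\sigma$-field. Under $\mathbb Q$,
$$X=X_0+\sqrt v\,V'+\sqrt w\,W+\int u,\qquad\tfrac12\mathbb E_{\mathbb Q}\int_0^Tu^2\le vG_T,$$
where $V'$ is a Brownian motion independent of $W$.

Take conditional expectations given $(V',W)$. The resulting path stays in $I$, and its expected energy does not increase. At time $t$ it depends only on $W$ and $V'|_{[0,t]}$, because later increments of $V'$ are independent of the past.

Now use this control on each window $[j(T-1),\,j(T-1)+T]$, $j\ge0$. On the overlaps, which have length one, interpolate linearly between the two controlled paths. The result stays in $I$. On an overlap, its drift is a convex combination of the two drifts plus a term of size at most one. Minkowski's inequality bounds the expected energy on $[0,t]$ by
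$$\tfrac12\Big(\frac t{T-1}+1\Big)\big(\sqrt{2J_T}+1\big)^2 .$$
This proves (a) for large $T$.

*Part (b).* Fix $\epsilon'>0$, and let $\mathcal A$ be the set of paths with oscillation at most $1+\epsilon'$. We may pass to a subsequence along which the liminf is a finite limit.

Suppose $v>0$, and let $p=\mathbb P(\widetilde N\in\mathcal A\mid W)$. A path in $\mathcal A$, started uniformly in $(1+2\epsilon')I$, remains there with probability at least $\epsilon'/(1+2\epsilon')$. Hence
$$\mathbb E\log(1/p)\ge G_{T/(1+2\epsilon')^2}-\log\frac{1+2\epsilon'}{\epsilon'}. \tag{5}$$

Switch $u$ off when its energy reaches a level $J$, and call the result $u'$. Let $\mathcal E'=\{\widetilde N+\int u'\in\mathcal A\}$ and
$$\mathcal M=\exp\Big(-\frac1{\sqrt v}\int u'\,dV-\frac1{2v}\int u'^2\Big).$$
Girsanov's theorem gives $\mathbb E\mathcal M=\mathbb E[\mathcal M1_{\mathcal E'}/p]=1$. Thus $\mathbb E[\mathcal M\exp(1_{\mathcal E'}\log(1/p))]\le2$, and Jensen's inequality yields
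$$v\,\mathbb E[1_{\mathcal E'}\log(1/p)]-v\log2\le\tfrac12\mathbb E\int u'^2\le\mathbb E\Big[1_{\mathcal E}\tfrac12\int u^2\Big]+J\,\mathbb P(\mathcal E^c).$$
By Markov's inequality, $\mathbb P(\mathcal E')\ge1-K/J-o(1)$. The variable $\log(1/p)$ is nonnegative and has a fixed law. Pass to the limit along the sequence, and then let $J\to\infty$. Together with (4) and (5), this proves (b) for small $\epsilon'$ and large $T$.

Suppose $v=0$. On $\mathcal E$, the energy is eventually at least the minimum needed to bring $\widetilde N$ into $\mathcal A$, and this minimum has a fixed law. It differs from the minimum in (K2), for width $1+\epsilon'$, only in that the starting point is free. Interpolating on $[0,1]$ as in part (a) shows that fixing the start changes the square root of the energy by $O(1)$ in $L^2$. Its mean is therefore $(\Lambda/(1+\epsilon')^2+o(1))T$ as $T\to\infty$, which proves (b). ∎

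### B. A differential inequality and proof of Theorem 2

The idea is to bound one relative entropy in two filtrations. The first knows $W$ from the start, and the second learns it gradually. We use the backward drift from the first as a test process in the second.

Fix $v,w>0$, $T$, and a mesh $\delta=2^{-j}T$. Let $X$ be as in Section V-A, and let $\mathcal S$ be the event that $X\in I$ at all grid times $0,\delta,\dots,T$. Put
$$Z=\mathbb P(\mathcal S\mid W),\qquad d\mathbb Q=\frac{1_{\mathcal S}}Z\,d\mathbb P,\qquad G=-\mathbb E\log Z=H(\mathbb Q|\mathbb P).$$
By monotone convergence, $G\uparrow G_T$ as $j\to\infty$.

For $t$ off the grid, define
$$a_t(x)\,dx=\mathbb P(X_t\in dx,\ X\in I\text{ at earlier grid times}\mid W),$$
$$b_t(x)=\mathbb P(X\in I\text{ at later grid times}\mid X_t=x,\,W).$$
These functions are smooth and positive, and $a_t$ depends only on $W|_{[0,t]}$. Under $\mathbb Q(\cdot\mid W)$, the density of $X_t$ is $a_tb_t/Z$. Put
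$$\alpha_t=\frac{a_t'}{a_t}(X_t),\qquad\beta_t=\frac{b_t'}{b_t}(X_t),\qquad\mu_t=\mathbb E_{\mathbb Q}[\beta_t\mid W]=-\mathbb E_{\mathbb Q}[\alpha_t\mid W].$$
We use the inner product $\langle\alpha,\beta\rangle=\mathbb E_{\mathbb Q}\int_0^T\alpha_t\beta_t\,dt$ and its norm.

*Step 1: time reversal.* Given $W$, the measure $\mathbb Q$ is a Doob transform under which $V$ has drift $\sqrt v\,\beta$. So (K3) gives $\frac v2\|\beta\|^2\le G$.

Lebesgue measure is reversible for Brownian motion, and the constraints are symmetric in time. Hence $\mathbb Q$ is invariant under $(X_t,W_t)\mapsto(X_{T-t},W_{T-t}-W_T)$. This map exchanges $\alpha$ and $\beta$ and changes the sign of $\mu$.

Let $\kappa$ be a smooth bounded function with bounded derivative, and write $\kappa$ also for the process $\kappa(X_t)$. The symmetry and an integration by parts in $x$ give
$$\frac v2\|\alpha\|^2\le G,\qquad\langle\kappa,\mu\rangle=0,\qquad\langle\kappa,\alpha\rangle=\langle\kappa,\beta\rangle=-\tfrac12\mathbb E_{\mathbb Q}\int_0^T\kappa'(X_t)\,dt. \tag{6}$$

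*Step 2: derivatives of $G$.* Let $z_l$ be the increment of $\sqrt w\,W$ over the $l$th grid cell. With $\varphi_{v\delta}$ the centered Gaussian density of variance $v\delta$,
$$Z=\int_{I^{2^j+1}}\prod_l\varphi_{v\delta}(x_l-x_{l-1}-z_l)\,dx .$$
For any $t$ inside cell $l$, we have $Z=\int a_tb_t$, and a change in $z_l$ translates $b_t$ relative to $a_t$. Therefore
$$\partial_{z_l}Z=\int a_tb_t'=Z\mu_t,\qquad\partial_{z_l}^2Z=-\int a_t'b_t' .$$
The derivatives of $\log Z$ grow at most polynomially in $z$, so we may differentiate under the expectation. The heat equation gives $\partial_vZ=\frac\delta2\sum_l\partial_{z_l}^2Z$ and $\partial_wG=-\frac\delta2\mathbb E\sum_l\partial^2_{z_l}\log Z$. Consequently
$$\partial_vG=\tfrac12\langle\alpha,\beta\rangle,\qquad\partial_wG=\tfrac12\big(\langle\alpha,\beta\rangle+\|\mu\|^2\big)=\tfrac12\langle\alpha,\beta-\mu\rangle. \tag{7}$$
Also $\partial_wG\ge0$, since $Z$ is log-concave in $z$ by Prékopa's theorem.

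*Step 3: the second filtration.* Consider the natural filtration of $(X_0,V,W)$. Let $t_1<t_2$ lie inside one cell, and let $\Xi$ be bounded and measurable at time $t_1$. The drift found in Step 1 gives
$$\mathbb E_{\mathbb Q}[\Xi(V_{t_2}-V_{t_1})]=\sqrt v\,\mathbb E_{\mathbb Q}\int_{t_1}^{t_2}\Xi\beta_t\,dt .$$

For each $t\in[t_1,t_2]$ we can write $\mathbb E_{\mathbb Q}[\Xi\mid W]=\int a_t^\Xi b_t\big/\int a_tb_t$, where $a_t^\Xi$ is defined like $a_t$ with the extra weight $\Xi$. Differentiate this ratio with respect to $W_{t_2}-W_{t_1}$, holding the increments outside $[t_1,t_2]$ fixed. As in Step 2, the derivative is $\sqrt w\,\mathbb E_{\mathbb Q}[\Xi(\beta_t-\mu_t)\mid W]$. Since $W$ has the Wiener law under $\mathbb Q$, Gaussian integration by parts gives
$$\mathbb E_{\mathbb Q}[\Xi(W_{t_2}-W_{t_1})]=\sqrt w\,\mathbb E_{\mathbb Q}\int_{t_1}^{t_2}\Xi(\beta_t-\mu_t)\,dt .$$

The drift of $(V,W)$ in this filtration is thus the orthogonal projection of $(\sqrt v\,\beta,\sqrt w\,(\beta-\mu))$ onto the progressive processes. By (K3), half its squared norm is at most $G$. So all square-integrable progressive $\vartheta_1,\vartheta_2$ satisfy
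$$G\ge\sqrt v\,\langle\vartheta_1,\beta\rangle+\sqrt w\,\langle\vartheta_2,\beta-\mu\rangle-\tfrac12\|\vartheta_1\|^2-\tfrac12\|\vartheta_2\|^2. \tag{8}$$

*Step 4: the test processes.* The process $\alpha$ is progressive in this filtration. For real $c_1,c_2$, take
$$\vartheta_1=\sqrt v\,\big(c_1\alpha+(1-c_1)\kappa\big),\qquad\vartheta_2=\sqrt w\,\big(c_2\alpha+(1-c_2)\kappa\big).$$
Substituting (6) and (7) into (8) gives
$$\Big(1+c_1^2+\frac wvc_2^2\Big)G-2c_1v\,\partial_vG-2c_2w\,\partial_wG\ \ge\ \frac{v(1-c_1)^2+w(1-c_2)^2}2\,\mathbb E_{\mathbb Q}\int_0^T(-\kappa'-\kappa^2)(X_t)\,dt. \tag{9}$$

Fix $0<\varpi<\pi$, and let $\kappa(x)=-\varpi\tan(\varpi x)$ on a small neighborhood of $I$. There $-\kappa'-\kappa^2=\varpi^2$. On $\mathcal S$, leaving this neighborhood requires an oscillation of fixed size within one cell. That event has $\mathbb P$-probability $p_j\to0$, so its $\mathbb Q$-probability is at most $(G_T+\log2)/\log(1/p_j)$. The last expectation in (9) therefore tends to $\varpi^2T$ as $j\to\infty$.

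Since $G_T(v,w)=G_{vT}(1,w/v)$ increases with $vT$ and with $w/v$, the functions $G_T/T$, $T\ge1$, are locally uniformly bounded. Divide (9) by $T$, and let $j\to\infty$, $T\to\infty$ and $\varpi\to\pi$, in this order. By dominated convergence, the resulting inequality holds for $\Lambda/v$ in the sense of distributions on $(0,\infty)^2$. As $\gamma$ is convex, $\Lambda/v$ is locally Lipschitz, so the inequality holds almost everywhere. Using rational $c_1,c_2$ first, we can take one null set for all $c_1,c_2$.

*Step 5: optimization.* Write $\Lambda(v,w)/v=\frac{\pi^2}2v\,y(w/v)^2$ with $y>0$. By (K1), $y$ is continuous on $[0,\infty)$ and $y(0)=1$. By homogeneity we may set $v=1$. With $c_0=1-c_1$, the limiting inequality reads, for almost every $w$,
$$(c_0^2+wc_2^2)y^2-4(c_0+c_2-1)\,w\,yy'\ge c_0^2+w(1-c_2)^2 .$$
The choice $(c_0,c_2)=(1,0)$ gives $y^2\ge1+w$. We may therefore take
$$c_0=\frac{2wyy'}{y^2-1},\qquad c_2=\frac{2yy'-1}{y^2-1}.$$
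This gives $(4yy'-1)(y^2-1)\ge4wy^2y'^2+(2yy'-1)^2$, which simplifies to
$$4yy'\ge1+4(1+w)y'^2. \tag{10}$$

*Step 6: conclusion.* By (10), $y'>0$ and
$$4y'(y-wy')\ge1+4y'^2\ge4y' .$$
Hence $y-wy'\ge1$ almost everywhere. Since $\theta(w)=(y-1)/w$ is locally Lipschitz and $\theta'=(1-y+wy')/w^2$, the weight $\theta$ is nonincreasing.

Inequality (10) also places $y'$ between the two numbers
$$\frac{y\pm\sqrt{y^2-1-w}}{2(1+w)} .$$
Both tend to $1/2$ as $w\to0$. Thus $\theta(0+)=1/2$.

For the other endpoint we use Lemma 1. Conditioning a control on $W$ shows that $\Lambda(0,w)\le\Lambda(1,w)$. Controlling $\sqrt w\,W$ within $(1-\epsilon)I$ and $V$ within $\epsilon I$, and adding the controls, shows that
$$\sqrt{\Lambda(1,w)}\le\frac{\sqrt{\Lambda(0,w)}}{1-\epsilon}+\frac{\sqrt{\Lambda(1,0)}}\epsilon .$$
Divide by $w$, let $w\to\infty$, and then let $\epsilon\to0$. We get $\Lambda(1,w)/w^2\to\pi^2/12$, that is, $\theta(\infty)=1/\sqrt6$. ∎

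### C. A lower bound for every policy

Write
$$\delta_{i,s}=q_{i,s}-q_i^*(F_s),\qquad\Delta_{i,s}=f_i(F_s,q_{i,s})-f_i^*-f_i'\delta_{i,s}.$$
By QR, $\delta_{i,s}^2/K\le\Delta_{i,s}\le K\delta_{i,s}^2$. By (2), each segment satisfies
$$\big[e_iq-\eta_i(q-m_i^*)^2\big]-\big[e_iq_i^*-\eta_i(q_i^*-m_i^*)^2\big]=\lambda_i\big(f_i(F_s,q)-f_i^*\big)-\eta_i\delta_{i,s}^2-\lambda_i\Delta_{i,s}, \tag{11}$$
where $q=q_{i,s}$.

**Lemma 3.** Under the assumptions of Theorem 1, $\liminf_B\liminf_SB^2L(S,B)\ge c$.

*Proof. Step 1: decomposition of the loss.* Let $\omega_k=\sum_g\xi_g(C_k)-\sum_i\lambda_ir_{i,k}$ be the priced capacity wasted in slot $k$. It is a sum of nonnegative terms, one for each unused rate, each unallocated resource, and each allocation to a pair that is not tight. Every transfer between pools uses such a pair, and so wastes at least a fixed fraction of its value. Hence
$$\Big|\xi_g(C_k)-\sum_{i\in g}\lambda_ir_{i,k}\Big|\le K\omega_k. \tag{12}$$

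Put $\bar\delta_i=\operatorname{avg}\delta_{i,s}$ and $\ell_{i,s}=\eta_i(\delta_{i,s}-\bar\delta_i)^2+\lambda_i\Delta_{i,s}\ge0$. Concavity gives
$$\phi_S\le\phi^*+\sum_i\big[e_i(m_i-m_i^*)-\eta_i(\mathrm{Var}_i-\mathrm{Var}_i^*)\big].$$
Substitute $\mathrm{Var}_i=\operatorname{avg}(q_{i,s}-m_i^*)^2-(m_i-m_i^*)^2$. Then use (11), the identity $Y_i(S)=R_i(S+B)$, and the ergodic theorem. Uniformly over policies, we get
$$\phi^*-\mathbb E\phi_S\ge\mathbb E\operatorname{avg}\Big(\omega_s+\sum_i\ell_{i,s}\Big)-o(1)\quad\text{as }S\to\infty. \tag{13}$$

We may suppose that the liminf in the lemma is finite. Choose a sequence of values of $B$, lengths $S\ge B^3$ and policies that attain it, with $S$ so large that the error in (13) is $o(B^{-2})$. Then
$$\mathbb E\operatorname{avg}\Big(\omega_s+\sum_i\delta_{i,s}^2\Big)\le K/B^2. \tag{14}$$
Fix a pool and drop its index. It suffices to prove that
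$$\liminf B^2\,\mathbb E\operatorname{avg}\sum_{i\in g}\ell_{i,s}\ge\frac{\Lambda}{DM^2}. \tag{15}$$

*Step 2: the backlog stays in a strip.* In this proof, let $h$ be $\lceil B^{3/2}\rceil$ plus the largest preview of an unforeseen chain, if there is one. Thus $h=o(B^2)$. Fix $\epsilon>0$ and a large $T$. Divide the indices into windows of length $n=h\lceil T(MB)^2/h\rceil$, discarding the remainder, and divide each window into blocks of length $h$.

Call a window *good* if both chains satisfy the bound on visits in Lemma 2(c) there, and
$$\sum_{\text{window}}\Big(\omega_s+\sum_i\delta_{i,s}^2\Big)\le B/\sqrt h .$$
Since $B/\sqrt h\to\infty$, (14) shows that a uniformly chosen window is good with probability tending to one.

Let $u_s=\sum_{i\in g}\lambda_if_i'(F_s)\delta_{i,s}$, and let $\bar u_s$ be its average over the block containing $s$. In a good window, the Cauchy–Schwarz inequality gives
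$$\sum_{\text{block}}|u_s|\le K(B\sqrt h)^{1/2}=o(B),\qquad\max|\bar u_s|=o(1).$$

Let $X(k)=\sum_{i\in g}\lambda_i(Y_i(k)-R_i(k))$. By (12) and (1),
$$X(k)-X(k-1)=\zeta(F_k)-\xi(C_k)+u_k+O\Big(\omega_k+\sum_i\delta_{i,k}^2\Big),$$
$$0\le X(k)\le\sum_{k-B<s\le k}\ \sum_{i\in g}\lambda_if_i(F_s,q_{i,s}).$$
After the first $B$ slots of a good window, the last sum is $MB+o(B)$. During those first slots, $X$ moves by only $o(B)$. Restart $N$ and the indices at the beginning of the window. We conclude that in a good window,
$$N(k)+\sum_{s\le k}\bar u_s,\quad0\le k\le n,\quad\text{has oscillation at most }MB+o(B). \tag{16}$$

*Step 3: loss dominates energy.* Put $y_{i,s}=\bar u_s\psi_i(F_s)$ in good windows, and $y_{i,s}=0$ elsewhere. Suppressing indices,
$$\eta(\delta-\bar\delta)^2\ge2\eta y(\delta-\bar\delta)-\eta y^2,\qquad\Delta\ge f''y\delta-\big(\tfrac12+o(1)\big)f''y^2 .$$
For the second inequality, note that $f''y\delta>\Delta$ forces $|\delta|\le K|y|=o(1)$, and Taylor's formula applies in that range. Therefore
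$$\ell\ge Ay\delta-\big(\tfrac12+o(1)\big)Ay^2-2\eta\bar\delta y .$$
Over a block of a good window, $\sum_iA_iy_i\delta_i$ averages exactly to $\bar u^2/D$. By (3), $\sum_iA_iy_i^2$ averages to $(1+o(1))\bar u^2/D$. Hence
$$\mathbb E\operatorname{avg}\sum_{i\in g}\ell_{i,s}\ge\frac{1-o(1)}{2D}\,\mathbb E\operatorname{avg}\big(\bar u_s^21_{\rm good}\big)-2\sum_{i\in g}\eta_i\,\mathbb E\big[\bar\delta_i\operatorname{avg}y_{i,s}\big]. \tag{17}$$

To bound the last term, use the bound on visits to write
$$\operatorname{avg}y_{i,s}=(\mathbb E\psi_i)\operatorname{avg}(\bar u_s1_{\rm good})+o(1)\operatorname{avg}|u_s| .$$
By (16), the mean of $\bar u$ over a good window has absolute value at most $(|N(n)|+2MB)/n$. This bound has $L^2$ norm at most $K/(\sqrt TB)$, with $K$ independent of $T$. By (14), both $\bar\delta_i$ and $\operatorname{avg}|u_s|$ have $L^2$ norm at most $K/B$. The last term in (17) is thus at most $(KT^{-1/2}+o(1))/B^2$ in absolute value.

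*Step 4: the energy is large.* Choose a window uniformly, and apply Lemma 2 independently to the two chains from its beginning. This yields $\widetilde N=\sqrt v\,V+\sqrt w\,W$.

Take the filtration generated by the embeddings of the unforeseen chains. Enlarge it at time zero by the window index, the earlier states, the policy's randomness, and the foreseen chains with their Brownian motions. By independence and the Markov property, $V$ is a Brownian motion of this filtration. If $v=0$ or $w=0$, the corresponding motion is an independent dummy.

The qualities in the block ending at $mh$ are fixed by slot $mh+B$. They therefore depend on unforeseen states only up to index $(m+1)h$. On the time interval $((m+2)h,(m+3)h]$, let $\hat u_t$ be that block's value of $\bar u$, provided $\tau_{(m+1)h}\le(m+2)h$ for each unforeseen chain. In all other cases, let $\hat u_t=0$. By Lemma 2(a), $\hat u$ is progressive.

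With probability tending to one, all of the following hold:

- the window is good;
- all the conditions on the stopping times are met;
- $N-\widetilde N=o(B)$ uniformly in the window;
- $\widetilde N$ moves by $o(B)$ over each interval of length $4h$.

The last statement uses $h=o(B^2)$ and uniform continuity after Brownian scaling. On this event, (16) shows that $\widetilde N+\int\hat u$ has oscillation at most $MB+o(B)$ over $[0,n]$.

Rescale space by $MB$ and time by $(MB)^2$, which leaves the energy unchanged. Lemma 1(b) gives
$$\tfrac12\mathbb E\operatorname{avg}\big(\bar u_s^21_{\rm good}\big)\ge\frac{(\Lambda-\epsilon)T-o(1)}n=\frac{\Lambda-\epsilon-o(1)}{M^2B^2}.$$
Insert this into (17). Letting $T\to\infty$ and $\epsilon\to0$ proves (15). ∎

### D. Performance of STEER and proof of Theorem 1

We return to the values of $h$ and $n$ in Section IV. Call an epoch *typical* if Lemma 2(c) holds for both chains and all pools. This event has probability $1-O(B^{-10})$.

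**Lemma 4.** For large $B$, in a typical epoch that begins with zero backlog, the plan is not abandoned before slot $n+1$, and $P_g(n)=-N_g(n)+O(B)$. Moreover,
$$\mathbb E\Big[1_{\rm typical}\,\tfrac12\sum_mhu_{g,m}^2\Big]\le\frac{\Lambda(v_g,w_g)+\epsilon+o(1)}{(1-\epsilon)^2M_g^2B^2}\,n. \tag{18}$$

*Proof.* We drop the pool index, follow the plan, and verify that every check passes.

Since $|\tau_k-k|=o(h)$, the unforeseen Brownian motions are known up to time $(m-1)h$ when block $m$ begins. The foreseen ones are needed only $O(B^2)$ further ahead, which Assumption P permits. So all targets can be computed.

The bound on visits and (3) give
$$P((m+1)h)=\hat U_m+\epsilon_mhu_m,\qquad|\epsilon_m|\le Kh^{-1/2}\log n .$$
Hence $u_0=0$ and
$$hu_m=\hat U_m-\hat U_{m-1}-\epsilon_{m-1}hu_{m-1}. \tag{19}$$

The walk $N$ moves by $o(B)$ over $3h$ slots, and $N-\widetilde N=o(B)$ at integer times. Put $\hat U_{-1}=0$. For $k$ in block $m$ and $j\in\{m-1,m\}$, Lemma 1(a) then gives
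$$|N(k)+\hat U_j|\le\tfrac12(1-\epsilon)MB+o(B).$$
In particular $|\hat U_m-\hat U_{m-1}|\le KB$, and (19) yields $u_m=O(B^{-0.8})$. By ND, the planned qualities are in range.

Within block $m$, the value $P(k)$ is within $o(B)$ of a convex combination of $\hat U_{m-1}$ and $\hat U_m$. Therefore
$$|N(k)+P(k)|\le\tfrac12(1-\epsilon)MB+o(B),\qquad k\le n. \tag{20}$$
This proves the claim about $P(n)$.

The choice of $y_m$ gives $E_i$ the mean drift $-E_i(mh)/h$ in block $m$. The initial idle period adds backlog in proportion to $\rho_i$ on average, so it contributes no mean drift to $E_i$. The bound on visits thus gives
$$\Big|E_i(k)-\Big(1-\frac{k-mh}h\Big)E_i(mh)\Big|\le K\big(1+|u_m|+|y_m|\big)\sqrt h\log n .$$
By induction, $E_i=O(\sqrt h\log n)=o(B)$ and $y_m=O(B^{-0.8})$. By ND, the shares are feasible.

The shares spend every resource on tight pairs, so the pool receives exactly $\xi(C_k)$ in each active slot. For $k\ge\lfloor B/2\rfloor$, it follows that $X(k)=N(k)+P(k)+MB/2+o(B)$. By (20),
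$$\big|Q_i(k)-\tfrac12\rho_iB\big|\le\tfrac12(1-\epsilon)\rho_iB+o(B).$$
Any $B-k_0$ consecutive planned segments have total size $\rho_iB+o(B)$. Both inequalities in PROTECT therefore hold. During the idle period they are trivial.

Finally, (19), Minkowski's inequality and the Cauchy–Schwarz inequality give
$$\sum_mhu_m^2\le(1+o(1))\sum_m\frac{(\hat U_m-\hat U_{m-1})^2}h\le(1+o(1))\int_0^n\dot U^2+\frac{KB^2}h .$$
Since $B^2/h=o(n/B^2)$, Lemma 1(a) and Brownian scaling prove (18). ∎

**Proof of Theorem 1.** *Part (a).* The checks enforce (1) while the plan is followed. Suppose it is abandoned in slot $k$. By the preceding check, a segment in progress is due no earlier than slot $k+k_0$, so rate $r_{\min}$ completes it in time. Each later segment has fewer than $r_{\min}$ bits and needs at most one more slot. No stall occurs.

The backlog is at most $Bf_{\max}$, and it falls by at least $r_{\min}-\max f_i(F,0)$ per slot until it vanishes. Hence every epoch ends with zero backlog.

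*Part (b).* In view of Lemma 3, it remains to bound the loss of STEER. By C.1, the epochs form a stationary ergodic sequence. As $S\to\infty$, each bounded segment average converges to its expected average over one epoch, which we denote by $\mathsf A[\cdot]$.

In a typical epoch only $O(B)$ segments depart from the plan. These segments and the atypical epochs contribute $O(B/n)=o(B^{-2})$ to any bounded average.

A planned segment in block $m$ has $\delta_{i,s}=u_{g,m}\psi_i(F_s)+O(u_{g,m}^2)$. The bound on visits, (3) and (18) give
$$\sum_{i\in g}\mathsf A\big[\eta_i\delta_i^2+\lambda_i\Delta_i\big]\le\frac{\Lambda(v_g,w_g)+\epsilon+o(1)}{(1-\epsilon)^2D_gM_g^2B^2}. \tag{21}$$
Since $P_g(n)=-N_g(n)+O(B)$ in typical epochs and $\mathbb EN_g(n)=0$, we also have
$$\sum_{i\in g}\lambda_i\,\mathsf A\big[f_i(F,q_i)-f_i^*\big]=o(B^{-2}). \tag{22}$$

For any fixed function $\chi$ of the content state, the plan in a typical epoch satisfies
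$$\sum_{s\le n}\chi(F_s)\delta_{i,s}=\mathbb E[\chi\psi_i]\,P_g(n)+o(1)\sum_mh|u_{g,m}| .$$
Together with (18), this gives $\mathsf A[\chi\delta_i]=o(1/B)$. It follows that the limiting mean quality is $m_i^*+o(1/B)$, and that
$$\mathsf A\big[(q_i-m_i^*)^2\big]=\mathrm{Var}_i^*+o(1/B).$$

The left side is an upper bound on the limiting variance, so using it in place of the variance can only lower the objective. By Assumption U, linearizing the objective at the optimum then causes an error $o(B^{-2})$. The linear term is evaluated by (11), (21) and (22). We obtain
$$\limsup_{B\to\infty}\lim_{S\to\infty}B^2\big(\phi^*-\mathbb E\phi_S\big)\le\sum_g\frac{\Lambda(v_g,w_g)+\epsilon}{(1-\epsilon)^2D_gM_g^2}.$$
Letting $\epsilon\to0$ completes the proof. ∎

## VI. Conclusions

Under our assumptions, reading the manifest has the same leading effect on QoE as multiplying the variance of the content by a factor between $1/\sqrt6$ and $1/2$. The benefit requires a preview of at least the order of the square of the buffer limit.

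STEER shows that this limit is attainable. It is centralized, however, and it uses the laws of the chains and a Brownian control that is not explicit. We have not shown that NOVA, or any other distributed rule, attains the constants. Previews of order exactly $B^2$, nonlinear allocation constraints, finite sets of representations and a closed form for $\theta$ are also left open.
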